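# The Exponential Price of Unbiasedness for Monotone Residual Criteria under Bounded Heteroscedasticity

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider regression methods which, like least quantile regression, minimize a monotone functional of the distribution of the absolute residual. We require unbiasedness for all symmetric errors, uni-modal or not, and for all heteroscedasticity factors with values in $[1,K]$. For every finite $K$ we construct such a method with breakdown point $1/2$. We then determine the smallest maximum bias of these methods under $\epsilon$-contamination. For fixed $0<\epsilon<1/2$ and $K\to\infty$ it equals $(1-\epsilon)^{-3K+O(\sqrt K)}$. This holds at every linear model with an independent error of bounded symmetric density, regressors in general position, and a logarithmic moment. A two-stage method meets the same requirement with maximum bias $O(K)$.

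**Key words** Least Quantile – Fisher consistency – Heteroscedasticity – Minimax bias – Breakdown point

## 1 Introduction

Tasche [10] proved that, under integrability conditions, least quantile regression is unbiased for heteroscedastic errors with a continuous, symmetric and uni-modal density. He also showed that uni-modality cannot be dropped. Least squares and least mean absolute deviation (MAD) regression need no uni-modality, but they do not resist outliers. This led him to observe a trade-off between robustness against heavy tails and robustness against irregular shapes of the error distribution.

We ask for the rate of exchange. Suppose that the error is only known to be symmetric, and that its scale varies by a factor of at most $K$. How much resistance to outliers must be given up in order to remain unbiased?

We answer this for decision functions which are monotone functionals of the distribution of the absolute residual. The class contains the three methods above as well as S-, $\tau$- and constrained M-estimates (see [1], [2]). Resistance is measured by the maximum bias under $\epsilon$-contamination of a fixed linear model satisfying Assumption 1, for instance the Gaussian model.

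Theorem 1 gives, for each $K$, an explicit unbiased decision function with breakdown point $1/2$. Its maximum bias is at most $(1-\epsilon)^{-3K-O(\sqrt K)}$. Our main result (Theorem 2) states that no unbiased member of the class does better, apart from the term $O(\sqrt K)$. The restriction to this class matters: with a preliminary scale estimate, a bias of order $K$ is achievable (Proposition 1). All results concern distributions rather than samples.

The closest earlier work is of three kinds.

- Without an unbiasedness constraint, least quantile regression has minimax bias among residual admissible estimates when the regressors are elliptical. This is due to Yohai and Zamar [13], who extended [7]. We solve a constrained version of their problem asymptotically, and we borrow their use of outliers with high leverage.
- The usual Fisher consistency theorems for high breakdown regression assume uni-modality ([3], [5], [10]). In the location problem, Freedman and Diaconis [6] and Mizera [9] found that for symmetric distributions a large tuning constant can replace it. Lemma 2 (ii) and Proposition 1 are versions of their idea.
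- Our decision function is modelled on the constrained M-estimates of Mendes and Tyler [8]. The tuning constant of those estimates enters their maximum bias exponentially ([1], Theorem 4.1).

We know of no earlier result showing that unbiasedness under bounded heteroscedasticity forces such exponential growth, or identifying its rate.

## 2 Unbiasedness and maximum bias

As in [10], a regression of $Y$ on a class of random variables $Z$ consists in minimizing a decision function $d(Y,Z)$. We write $\mathcal L(U)$ for the distribution of $U$, $q_\alpha(U)$ for its $\alpha$-quantile, and $\le_{\rm st}$ for the usual stochastic order. We put $x^+=\max(x,0)$.

**Definition 1** *A* residual criterion *is a map $J$ from the non-negative real random variables to $[0,\infty]$ such that $J(U)\le J(V)$ whenever $U\le_{\rm st}V$. Its decision function is $d_J(Y,Z)=J(|Y-Z|)$.*

**Definition 2** *Let $K\ge1$. A residual criterion $J$ is* $K$-unbiased *if*
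$$J(|Z+H\eta|)\ \ge\ J(H|\eta|)\tag{1}$$
*whenever $1\le H\le K$, $\eta$ is independent of $(Z,H)$, and $\eta$ has a symmetric $C^\infty$ density.*

This is unbiasedness in the sense of [10], required for all designs. The variable $Z$ is the difference between the true regression function and a competitor. Restricting to smooth densities makes the lower bound stronger. Our construction will satisfy (1) for all symmetric errors.

*Example 1* By convexity, $\mathrm E[U]$ and $\mathrm E[U^2]$ are $K$-unbiased for every $K$. No quantile $q_\alpha$ is even $1$-unbiased (cf. [10], Example 4). To see this, choose $m$ with $(2\alpha-1)^+<m<\alpha$. Let $\eta$ have mass $m$ near $0$ and mass $(1-m)/2$ near each of $\pm1$. Then $q_\alpha(|\eta|)$ is near $1$, whereas $q_\alpha(|\eta+1/2|)$ is near $1/2$. □

Bias is measured in linear regression with $k\ge1$ regressors $X=(X_1,\dots,X_k)$. For $\beta\in\mathbb R^{k+1}$ put $Z_\beta=\beta_0+\sum_{i=1}^k\beta_iX_i$. We take the true coefficient to be $0$.

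**Assumption 1** *Under the central distribution $\mathrm P_0$ of $(X,Y)$ we have $Y=\xi$, where $\xi$ is independent of $X$ and has a bounded symmetric density. Moreover, $\mathrm P_0[Z_\beta=0]=0$ for all $\beta\ne0$, and $\mathrm E[\log(1+|\xi|+|X_1|)]<\infty$.*

By Markov's inequality,
$$\mathrm P_0\big[\,|\xi|+|X_1|>e^{\sqrt K}\,\big]=O(K^{-1/2}).\tag{2}$$

**Definition 3** *Let $\mathcal V_\epsilon$ be the set of all $(1-\epsilon)\mathrm P_0+\epsilon\mathrm Q$, where $\mathrm Q$ is an arbitrary distribution of $(X,Y)$. The* maximum bias *$B(d,\epsilon)$ is the supremum of $\limsup_n\|\beta^{(n)}\|$ over all $\mathrm P\in\mathcal V_\epsilon$ and all minimizing sequences $(\beta^{(n)})$ of $\beta\mapsto d(Y,Z_\beta)$ under $\mathrm P$. We say that $d$ has* breakdown point $1/2$ *if $B(d,\epsilon)<\infty$ for all $\epsilon<1/2$.*

We use minimizing sequences because Definition 1 imposes no continuity. The following standard fact will be needed twice.

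**Lemma 1** *Under Assumption 1, for each $0<\epsilon<1/2$ there is $c>0$ such that*
$$\mathrm P\big[\,|Y-Z_\beta|\le c\max(1,\|\beta\|)\,\big]<1/2\qquad\text{for all }\beta\text{ and all }\mathrm P\in\mathcal V_\epsilon .$$

*Proof* Let $W=(\xi,1,X)$. Then $\mathrm P_0[v\cdot W=0]=0$ for every unit vector $v$. By compactness of the sphere and Fatou's lemma, there is $c>0$ with $\mathrm P_0[|v\cdot W|\le c]\le1/2-\epsilon$ for all unit vectors $v$. Take $v$ proportional to $(1,-\beta)$ and note that $(1-\epsilon)(1/2-\epsilon)+\epsilon<1/2$. □

## 3 An unbiased criterion with breakdown point 1/2

For $0<a\le1/25$ define
$$w(y)=\big((1-|y|)^+\big)^2(1+|y|)-2\big((a-|y|)^+\big)^2,\qquad b=\frac{w(0)}2=\frac12-a^2,\tag{3}$$
and put $\psi(y)=-y\,w'(y)$, with $\psi(0)=0$. For $0<y<1$ we have
$$-w'(y)=(1-y)(1+3y)-4(a-y)^+ .$$
Thus $w$ is even, non-increasing on $[0,\infty)$, and zero outside $(-1,1)$, and $0\le w<1$. The function $\psi$ is even, continuous, bounded and non-negative. For $y\ge0$,
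$$\psi(y)\ge(1-4a)\,y\ \text{ if }y\le\tfrac23,\qquad \psi(y)\ge(1-4a)\,y\,w(y),\qquad w(y)\ge w(0)-\tfrac54y.\tag{4}$$
The first inequality holds because $(1-y)(1+3y)\ge1$ on $[0,2/3]$. It implies the second for $y\le2/3$, and for larger $y$ one uses $1+3y\ge1-y^2$. The third follows from $1+y-y^2\le5/4$.

For $z>0$ and $y\ge0$ put
$$D_z(y)=w(y)-\tfrac12\big(w(y+z)+w(y-z)\big).$$
If $\zeta$ is symmetric, then $\mathrm E[w(\zeta)]-\mathrm E[w(\pm z+\zeta)]=\mathrm E[D_z(|\zeta|)]$.

**Lemma 2**

*(i) $D_z(y)\ge\min(z^2,1-4a)\,(1-3y)$ for all $z>0$ and $y\ge0$.*

*(ii) If $\zeta$ is symmetric and $\mathrm P[|\zeta|\le a/20]\ge1/2$, then $\mathrm E[w(z+\zeta)]<\mathrm E[w(\zeta)]$ for all $z\neq0$.*

*Proof* In the sense of distributions, $-w''$ consists of an atom $2(1-4a)$ at $0$ and the density
$$g(t)=(2-6|t|)\,1_{\{|t|<1\}}+4\cdot1_{\{|t|<a\}}.$$
Hence
$$D_z(y)=(1-4a)(z-y)^++\frac12\int(z-|t-y|)^+g(t)\,dt.\tag{5}$$
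Inserting $g(t)\ge2-6|t|=2-6t-12(-t)^+$ gives
$$D_z(y)\ \ge\ z^2(1-3y)+(1-4a)(z-y)^+-\big((z-y)^+\big)^3.\tag{6}$$
By the monotonicity of $w$, we have $D_z(y)\ge-1/2$, and $D_z(y)$ is non-decreasing in $z$ for $z\ge y$.

(i) Let $z_1=\sqrt{1-4a}>0.9$. For $z\le z_1$ the claim follows from (6). For $z>z_1\ge y$ use $D_z(y)\ge D_{z_1}(y)$. If both $z$ and $y$ exceed $z_1$, then $z_1^2(1-3y)<-1/2\le D_z(y)$.

(ii) Since $g\ge-4$, we always have $D_z(y)\ge-\min(2z^2,1/2)$. It therefore suffices to show
$$D_z(y)>\min(2z^2,1/2)\qquad\text{for }y\le a/20 .$$
For $z\le a/2$ this follows from (5), because $g\ge5$ on $(-a,a)$. For $a/2\le z\le1/2$ we have $z-y\ge0.9z$, and (6) yields
$$D_z(y)-2z^2\ \ge\ z\big(0.9(1-4a)-z(1+3y)-z^2\big)\ \ge\ z\,(0.756-0.503-0.25)>0 .$$
For $z>1/2$ use $D_z(y)\ge D_{1/2}(y)>1/2$. □

Now fix $K\ge1$ and set
$$a=\frac1{25\sqrt K},\qquad\kappa=3K+\sqrt K,\qquad\lambda=\frac{300}a.$$
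Only the leading term of $\kappa$ has been optimized. Note that $(1-4a)\kappa\ge3K$. With $\Phi(u)=u^\kappa\big((u-b)^+\big)^\lambda$ and the convention $s/0=\infty$, define
$$J_K(U)=\inf_{s>0}\ \frac{s}{\Phi\big(\mathrm E[w(U/s)]\big)}.\tag{7}$$
This is a finite, scale equivariant residual criterion.

We shall use that, for symmetric $\eta$,
$$\mathrm P[|z+\eta|\le t]>1/2\quad\Longrightarrow\quad\mathrm P[|\eta|\le2t]>1/2.\tag{8}$$
Indeed, the interval $[-z-t,-z+t]$ must meet its mirror image, so $|z|\le t$.

The next lemma says that if enlarging the scale brings little gain, then $0$ is the best shift, even after the error is magnified by up to $K$.

**Lemma 3** *Let $\eta$ be symmetric, and let $z_0$ maximize $z\mapsto\mathrm E[w(z+\eta)]$, with maximum $m$. Assume that*
$$m>b\qquad\text{and}\qquad\mathrm E[\psi(z_0+\eta)]\le\min\Big(\frac m\kappa,\frac{m-b}\lambda\Big).$$
*Then $\mathrm E[w(z+h\eta)]<\mathrm E[w(h\eta)]$ for all $z\ne0$ and $0<h\le K$.*

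*Proof* Let $\tau=a/240$, so that $(1-4a)\tau\lambda>1$. By (4),
$$w(y)\le2b\,1_{\{|y|\le\tau\}}+\frac{\psi(y)}{(1-4a)\tau}.$$
Taking expectations at $y=z_0+\eta$ gives $\mathrm P[|z_0+\eta|\le\tau]>1/2$. By (8),
$$\mathrm P[|\eta|\le a/120]>1/2.\tag{9}$$
Lemma 2 (ii) now proves the assertion for $h\le6$. The case $h=1$ shows that $z_0=0$. Hence $m=\mathrm E[w(\eta)]\ge\kappa\,\mathrm E[\psi(\eta)]$.

Let $6<h\le K$, and take $z>0$ without loss of generality. From (4) we obtain
$$\kappa\psi(y)\ge3hy\quad(0\le y\le2/3),\qquad\kappa\psi(y)\ge12\,w(y)\quad(y>2/3).\tag{10}$$

Suppose first that $z\le h/2$. Then, for all $y\ge0$,
$$D_z(hy)\ \ge\ \min(z^2,1-4a)\,\big(w(y)-\kappa\psi(y)\big).$$
For $y\le2/3$ this holds strictly, by Lemma 2 (i), (10) and $w<1$. For $y>2/3$ the left side vanishes because $hy-z>1$, and the right side is non-positive. Taking expectations and using (9), we get $\mathrm E[D_z(h|\eta|)]>0$.

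Suppose next that $z>h/2$. Then $w(z+h\eta)>0$ implies $\eta<-1/3$. By (9) and symmetry, $\mathrm E[w(z+h\eta)]<1/4$. On the other hand, (4) and (10) give $w(hy)\ge w(y)-\frac5{12}\kappa\psi(y)$ for all $y\ge0$. Therefore $\mathrm E[w(h\eta)]\ge\frac7{12}m>\frac7{12}b>\frac14$. □

**Theorem 1**

*(i) Let $K\ge1$ and $1\le H\le K$, and let $\eta$ be symmetric and independent of $(Z,H)$. Then $J_K$ satisfies (1). If $\eta$ has no atoms, equality holds only if $Z=0$ a.s.*

*(ii) Under Assumption 1, $d_{J_K}$ has breakdown point $1/2$ for every $K\ge1$. For fixed $0<\epsilon<1/2$ and $K\to\infty$,*
$$\log B(d_{J_K},\epsilon)\ \le\ 3K\log\frac1{1-\epsilon}+O(\sqrt K).$$

*Proof* (i) For $t>0$ put
$$f(t)=\max_z\mathrm E\big[w\big((z+\eta)/t\big)\big],\qquad F(t)=\mathrm E[f(t/H)].$$
The maximum exists because the expectation is continuous in $z$ and vanishes at infinity. Both functions are non-decreasing. They are Lipschitz in $\log t$ because $\psi$ is bounded. Conditioning on $(Z,H)$ gives
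$$\mathrm E\big[w\big((Z+H\eta)/s\big)\big]\le F(s).\tag{11}$$

Fix $s$ for which the left side of (11) exceeds $b$. The function $t\mapsto t/\Phi(F(t))$ is continuous on $[s,\infty)$ and tends to infinity. Let $t$ minimize it on this interval. We claim that
$$\mathrm E\big[w\big((z+h\eta)/t\big)\big]<\mathrm E[w(h\eta/t)]\qquad\text{for all }z\ne0,\ 1\le h\le K.\tag{12}$$

Write $u=F(t)>b$. Comparing $t$ with $Kt$ gives $\Phi(F(Kt))\le K\Phi(u)$, and so
$$f(t)\le F(Kt)\le K^{1/\kappa}u.\tag{13}$$
Next we compare $t$ with $e^{1/n}t$. Let
$$\dot f(v)=\liminf_{n\to\infty}n\big(f(e^{1/n}v)-f(v)\big).$$
If $z_v$ attains the maximum in $f(v)$, then keeping $z_v$ fixed and differentiating shows that
$$\dot f(v)\ge\mathrm E\big[\psi\big((z_v+\eta)/v\big)\big]\ge0.\tag{14}$$
The minimality of $t$ and Fatou's lemma give
$$\mathrm E[\dot f(t/H)]\le\frac{\Phi(u)}{\Phi'(u)}=\frac{u-b}C,\qquad\text{where }C=\lambda+\kappa\Big(1-\frac bu\Big).$$
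Thus $(f(t/H)-b)/C-\dot f(t/H)$ has non-negative mean. It is non-positive on the event $\{f(t/H)\le b\}$, whose complement has positive probability. Hence there is $h_0\in[1,K]$ with
$$m:=f(t/h_0)>b\qquad\text{and}\qquad\dot f(t/h_0)\le(m-b)/C .$$

Clearly $C\ge\lambda$. By (13) we have $m\le K^{1/\kappa}u$, so $b/u\le b/m+K^{1/\kappa}-1$. Since $\kappa(K^{1/\kappa}-1)\le2\log K\le\lambda$, it follows that $C\ge\kappa(m-b)/m$. In view of (14), Lemma 3 applies to $h_0\eta/t$. As $h/h_0\le K$, this proves (12).

By (12), $F(t)=\mathrm E[w(H\eta/t)]$. Together with (11), this gives
$$J_K(H|\eta|)\ \le\ \frac t{\Phi(F(t))}\ \le\ \frac s{\Phi(F(s))}\ \le\ \frac s{\Phi\big(\mathrm E[w((Z+H\eta)/s)]\big)}.\tag{15}$$
Taking the infimum over $s$ yields (1).

If $\eta$ has no atoms, the last term of (15) is infinite for small $s$. Its infimum is therefore attained, and we take $s$ to attain it. If the second inequality in (15) is an equality, we may choose $t=s$. Then (12) makes the third inequality strict unless $Z=0$ a.s.

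(ii) Let $\mathrm P\in\mathcal V_\epsilon$. By Lemma 1, only scales $s>c\|\beta\|$ contribute to (7) for $U=|Y-Z_\beta|$. Hence $d_{J_K}(Y,Z_\beta)\ge c\|\beta\|/\Phi(2b)$.

Put $\rho_s=(1-\epsilon)\mathrm E[w(\xi/s)]/(2b)$. Then $d_{J_K}(Y,0)\le s/\Phi(2b\rho_s)$. Consequently, whenever $\rho_s>1/2$,
$$B(d_{J_K},\epsilon)\ \le\ \frac sc\;\rho_s^{-\kappa}\,(2\rho_s-1)^{-\lambda}.\tag{16}$$
Since $\rho_s\to1-\epsilon$ as $s\to\infty$, the bias is finite. For $s=Ke^{\sqrt K}$, (2) and (4) give $\rho_s=1-\epsilon-O(K^{-1/2})$. The asymptotic bound follows from (16). □

## 4 The lower bound

Unbiasedness can be applied repeatedly. The absolute residual of a wrong fit, given a random sign, can serve as the error of another model. Along a chain of such models the criterion cannot decrease. We construct a chain in which most of the mass comes exponentially closer to $0$, while the rest escapes to the right.

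We work with finite measures of finite support in $[0,\infty)$. Throughout, $\delta_y$ is the unit mass at $y$, and $\sigma$ is a symmetric random sign independent of everything else. Write $\mu\to\nu$ if $\nu$ arises from $\mu$ by finitely many moves of the following kinds.

- **(M1)** Delete mass, or transport mass to the right.
- **(M2)** Replace $m\,\mathcal L(HR)$ by $m\,\mathcal L(|Z+\sigma HR|)$. Here $m>0$, the variables take finitely many values, $1\le H\le K$, and $R\ge0$ is independent of $(Z,H)$.

The relation $\to$ is preserved when both measures are multiplied by a positive constant. It is also preserved under dilation. We denote by $\mu^{(s)}$ the image of $\mu$ under $y\mapsto sy$.

**Lemma 4** *Let $N$ be an integer with $2\le N\le K$, and put*
$$\kappa_N=\frac{3N(K-N+1)}{N+1}.$$
*If $\Lambda>1$ and $0<m<\Lambda^{-1/\kappa_N}$, then $\delta_\Lambda\to m\,\delta_N$.*

*Proof* Consider the triangular distribution
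$$T=\sum_{j=1}^{N-1}t_j\delta_j,\qquad t_j=\frac{2(N-j)}{N(N-1)},$$
which has mean $(N+1)/3$. Since $t_j$ is affine in $j$, one step of simple random walk changes $T$ only at three points:
$$T*\frac{\delta_{-1}+\delta_1}2=T+\frac1{N-1}\Big(\frac{N-1}N\,\delta_0-\delta_1+\frac1N\,\delta_N\Big).\tag{17}$$

We shall show that, for fixed $K$ and $N$ and as $\gamma\downarrow0$,
$$T^{(1+\gamma)}\ \to\ \big(1-\gamma/\kappa_N-O(\gamma^2)\big)\,T.\tag{18}$$
This suffices. Apply (18) $\ell$ times with $(1+\gamma)^\ell=\Lambda$. The product of the factors tends to $\Lambda^{-1/\kappa_N}$ as $\ell\to\infty$. For large $\ell$ we thus obtain $\delta_\Lambda\to T^{(\Lambda)}\to mT\to m\delta_N$.

*Step 1: moving a small mass to $K$.* Let the mass starting at $j(1+\gamma)$ perform fair bold play [4] in the interval $[j,K]$. That is, from position $y$ it jumps by $\pm\min(y-j,K-y)$. One step, carried out for all $j$ at once, is a move (M2) in which $R=1$, $H$ is the position and $Z$ is the jump size.

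At each step at least half of the unabsorbed mass reaches an endpoint of its interval. The position is a bounded martingale, so the probability of absorption at $K$ is $p_j=j\gamma/(K-j)$. After finitely many steps and a deletion we arrive at $(1-\gamma^2)$ times the measure
$$\sum_jt_j(1-p_j)\delta_j+p\,\delta_K\ =\ rT+\chi+p\,\delta_K,\tag{19}$$
where
$$p=\sum_jt_jp_j,\qquad r=1-p_{N-1},\qquad\chi=\sum_jt_j(p_{N-1}-p_j)\delta_j .$$
The factor $1-\gamma^2$ is absorbed by the error term in (18), so we continue from (19). Note that $p$ is a positive constant times $\gamma$, and that
$$\frac pN\ \le\ \frac{\gamma\,(N+1)}{3N(K-N+1)}=\frac\gamma{\kappa_N}.\tag{20}$$

*Step 2: recovering most of the mass at $K$.* For a measure $\pi$ put
$$S(\pi)=rT+\gamma^2r\,T^{(K)}+\pi .$$
For small $\gamma$, a move (M1) takes (19) to $S(\pi_0)$ with $\pi_0=\chi+(p-\gamma^2r)\delta_K$.

Given $\pi$, let $\pi'=\pi/(1+\gamma^2)$. By (M1),
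$$S(\pi)\ \to\ (rT+\pi')+\gamma^2(rT+\pi')^{(K)}.$$
The right side is a multiple of $\mathcal L(HR)$, with $H\in\{1,K\}$ and $\mathcal L(R)$ proportional to $rT+\pi'$. Apply (M2) with $Z=K\,1_{\{H=K\}}$. Delete the mass that came from $\gamma^2\pi'^{(K)}$, and delete the new atom at $NK$ given by (17). With $v=\gamma^2r/(N-1)$ we obtain
$$S(\pi)\ \to\ S\Big(\pi'-v\,\delta_K+v\,\frac{N-1}N\,\delta_0\Big),\qquad\text{provided }\pi'(\{K\})\ge v.\tag{21}$$

The copy of $T^{(K)}$ survives, so (21) can be repeated. Starting from $\pi_0$, each round lowers $\pi(\{K\})$ by at most $v+\gamma^2p$. We can therefore carry out
$$n=\Big\lfloor\frac{p-\gamma^2r}{v+\gamma^2p}\Big\rfloor$$
rounds. Here $nv=p-O(\gamma^2)$ and $(1+\gamma^2)^{-n}=1-O(\gamma)$. After a deletion we are left with
$$rT+(1+\gamma^2)^{-n}\Big(\chi+nv\,\frac{N-1}N\,\delta_0\Big).\tag{22}$$
The mass of $\chi$ is $1-p-r=O(\gamma)$. Hence (22) has total mass $1-p/N-O(\gamma^2)$.

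*Step 3: restoring the shape.* The density of $\chi$ with respect to $T$ is non-increasing. So $\chi$, like $\delta_0$, can be transported to the right onto a multiple of $T$ without loss of mass. Together with (20), this proves (18). □

The next lemma turns moves into inequalities for $J$. It also accounts for the deleted mass and for the smoothness required in Definition 2.

**Lemma 5** *Let $J$ be a $K$-unbiased residual criterion, and let $\mu\to\nu$. Let $U\ge0$ satisfy $\mathcal L(U)\ge\mu$ as measures. Then there are $V\ge0$ with $\mathcal L(V)\ge\nu$ and a constant $C\ge1$ such that*
$$J(U+\theta)\le J(V+C\theta)\qquad\text{for all }\theta>0 .$$

*Proof* By induction it suffices to treat one move. For (M1) we can choose $V\ge_{\rm st}U$ and $C=1$.

For (M2), write $\mathcal L(U)=m\mathcal L(HR)+(1-m)\mathcal L(R')$. Let $\tilde R$ have distribution $m\mathcal L(R)+(1-m)\mathcal L(R')$, and let $A$ have a $C^\infty$ density supported in $[1,2]$. Take $\tilde R$, $A$, $\sigma$ and $(Z,H)$ independent, and put
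$$\eta=\sigma(\tilde R+\theta A),\qquad V=|Z+\sigma H\tilde R| .$$
Then $\mathcal L(V)\ge\nu$, and $\eta$ has a symmetric $C^\infty$ density. Moreover, $U+\theta\le_{\rm st}H|\eta|$ and $|Z+H\eta|\le V+2K\theta$. Monotonicity and (1) give the assertion with $C=2K$. □

We can now prove the main result.

**Theorem 2** *Let Assumption 1 hold and fix $0<\epsilon<1/2$. Let $B_K(\epsilon)$ be the infimum of $B(d_J,\epsilon)$ over all $K$-unbiased residual criteria $J$. Then*
$$\log B_K(\epsilon)\ =\ 3K\log\frac1{1-\epsilon}+O(\sqrt K)\qquad(K\to\infty).$$
*The implied constant depends only on $\epsilon$ and $\mathrm P_0$.*

*Remark 1*

(i) The lower bound assumes neither continuity nor scale equivariance of $J$, and $J$ may be tailored to $\epsilon$ and $\mathrm P_0$. The criterion $J_K$ attains the rate without depending on either.

(ii) The central model may be homoscedastic and Gaussian. The price is paid for guaranteeing unbiasedness, whether or not the irregular errors occur.

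(iii) The constant $3$ enters Lemma 4 because the mean of $T$ is about a third of its range. It enters Theorem 1 because the cubic in (3) has its inflection point at $1/3$.

*Proof of Theorem 2* The upper bound is Theorem 1. For the lower bound, let $J$ be $K$-unbiased. Choose $x>0$ such that the density of $\xi$ is bounded by $1/(28x)$. Conditioning on $X$ gives
$$\mathrm P_0[|\xi-Z_\beta|\le t]\le\frac t{14x}\qquad\text{for all }\beta\text{ and all }t\ge0.\tag{23}$$
Put $N=\lceil\sqrt K\rceil$, $M=e^{\sqrt K}$ and $m_0=\mathrm P_0[|\xi|+|X_1|\le M]$. Define
$$\Lambda=\frac12\Big(\frac{m_0}{1-\epsilon}\Big)^{\kappa_N},\qquad L=\frac{x\Lambda}{NM}.$$
Since $\kappa_N=3K-O(\sqrt K)$, (2) gives
$$\log L=3K\log\frac1{1-\epsilon}-O(\sqrt K).$$
Let $K$ be so large that $2\le N\le K$, $\Lambda>1$ and $L\ge2$. It suffices to show that $B(d_J,\epsilon)\ge L/2$.

Let $U_0$ have distribution $(1-\epsilon)\mathcal L(|\xi-LX_1|)+\epsilon\delta_0$, and put $U=\max(U_0,ML)$. Then $\mathcal L(U)\ge m_0\delta_{ML}$. Apply Lemma 4 with $m=(1-\epsilon)/m_0$ and dilate by $x/N$. This gives
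$$m_0\,\delta_{ML}\to(1-\epsilon)\,\delta_x .$$
By Lemma 5 with $\theta=x/C$, there is $V$ with $\mathcal L(V)\ge(1-\epsilon)\delta_x$ and $J(U_0)\le J(V+x)$.

Let $A$ be independent of $V$, with a uni-modal $C^\infty$ density that is supported in $[1,3]$ and symmetric about $2$. Apply (1) once more, with $H=1$, $Z=3x$ and $\eta=\sigma(V+xA)$. We obtain
$$J(U_0)\le J(V+xA)\le J(W),\qquad W=|3x+\sigma(V+xA)|.\tag{24}$$
We can write $\mathcal L(W)=(1-\epsilon)\mathcal L(W_0)+\epsilon\mathcal L(W_1)$ with $W_0=x\,|3+\sigma(1+A)|$ and some $W_1\ge0$.

Now $W_0\le7x$, and $W_0=x|A-2|$ when $\sigma=-1$. By uni-modality, $\mathrm P[W_0\le t]\ge\frac12\min(t/x,1)$. These facts imply $\mathrm P[W_0\le t]\ge\min(t/(14x),1)$ for all $t\ge0$. By (23),
$$W_0\le_{\rm st}|\xi-Z_\beta|\qquad\text{under }\mathrm P_0,\text{ for every }\beta.\tag{25}$$

Define the contamination $\mathrm Q$ by
$$X_1=2W_1+1,\qquad X_2=\dots=X_k=0,\qquad Y=LX_1,$$
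and let $\mathrm P=(1-\epsilon)\mathrm P_0+\epsilon\mathrm Q$. For $\beta^*=(0,L,0,\dots,0)$, the absolute residual under $\mathrm P$ is distributed as $U_0$.

If $\|\beta\|\le L/2$, then under $\mathrm Q$
$$|Y-Z_\beta|\ \ge\ \tfrac L2(X_1-1)\ =\ LW_1\ \ge\ W_1 .$$
Together with (25), this shows that $W\le_{\rm st}|Y-Z_\beta|$ under $\mathrm P$. By (24),
$$d_J(Y,Z_{\beta^*})\le d_J(Y,Z_\beta)\qquad\text{for all }\|\beta\|\le L/2.\tag{26}$$
In any minimizing sequence we may therefore replace the terms of norm at most $L/2$ by $\beta^*$. Hence $B(d_J,\epsilon)\ge L/2$. □

*Remark 2* For strictly monotone criteria the bound does not rest on ties in (26). Running the proof with $x/2$ in place of $x$ gives $2W\le_{\rm st}|Y-Z_\beta|$ for $\|\beta\|\le L/2$. If $J(W)<J(2W)$, then no solution of the contaminated regression problem lies in this ball. □

## 5 Least Quantile and Two-Stage Regression

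Let Assumption 1 hold, and fix $\epsilon>0$ and $\alpha$ with $1/2<\alpha<1-\epsilon$. Put $M_\alpha=q_{\alpha/(1-\epsilon)}(|\xi|)$. By Lemma 1, for all $\mathrm P\in\mathcal V_\epsilon$,
$$q_\alpha(|Y-Z_\beta|)\ge c\max(1,\|\beta\|)\qquad\text{and}\qquad q_\alpha(|Y|)\le M_\alpha.\tag{27}$$
So least quantile regression has maximum bias at most $M_\alpha/c$, although by Example 1 it is not $K$-unbiased.

It can nevertheless supply the scale for a second stage, as in the MM-estimates of Yohai [12]. Let $\mathcal M$ be the class of candidate regression functions, measurable with respect to a $\sigma$-algebra $\mathcal A$. Let $w$ be as in (3) with $a=1/25$. Define
$$s(Y)=\inf_{Z\in\mathcal M}q_\alpha(|Y-Z|),\qquad\tilde d_K(Y,Z)=1-\mathrm E\Big[w\Big(\frac{Y-Z}{2000\,K\,s(Y)}\Big)\Big],$$
with $\tilde d_K=0$ if $s(Y)=0$. This is a decision function in the sense of [10]. It is not of the form $d_J$, because $s(Y)$ depends on the residuals of other fits.

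**Proposition 1**

*(i) Let $Y=Z^*+H\eta$, where $Z^*\in\mathcal M$, $H$ is $\mathcal A$-measurable with $1\le H\le K$, and $\eta$ is symmetric, atomless and independent of $\mathcal A$. Then $Z^*$ is the a.s. unique minimizer of $\tilde d_K(Y,\cdot)$ on $\mathcal M$.*

*(ii) In linear regression, under Assumption 1 and for $1/2<\alpha<1-\epsilon$, we have $B(\tilde d_K,\epsilon)=O(K)$ as $K\to\infty$.*

*Proof* (i) Let $Z\in\mathcal M$ and $q=q_\alpha(|Y-Z|)$. Conditioning on $\mathcal A$, we find $z\in\mathbb R$ and $h\ge1$ with $\mathrm P[|z+h\eta|\le q]>1/2$. By (8), $\mathrm P[|\eta|\le2q]>1/2$. Since $\eta$ has no atom at $0$, it follows that $s(Y)>0$.

Choosing $Z$ with $q\le2s(Y)$ gives $\mathrm P[|\eta|\le4s(Y)]>1/2$. Hence Lemma 2 (ii) applies to $\zeta=h\eta/(2000Ks(Y))$ for every $h\in[1,K]$. Conditioning on $\mathcal A$ again yields the assertion.

(ii) By (27), $c\le s(Y)\le M_\alpha$ throughout $\mathcal V_\epsilon$. For all large $K$ we therefore have
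$$1-\tilde d_K(Y,0)\ \ge\ (1-\epsilon)\,\mathrm E\big[w\big(\xi/(2000Kc)\big)\big]\ >\ b .$$
By Lemma 1, $1-\tilde d_K(Y,Z_\beta)\le b$ whenever $\|\beta\|\ge2000KM_\alpha/c$. Thus $B(\tilde d_K,\epsilon)\le2000KM_\alpha/c$. □

Theorem 2 and Proposition 1 show that the exponential price comes from ranking each fit by a monotone functional of its own absolute residual. Sharing a single number between the fits reduces the bias from $(1-\epsilon)^{-3K+O(\sqrt K)}$ to $O(K)$. Methods that use the regressors directly also lie outside Theorem 2. For instance, deepest regression is Fisher consistent for a linear conditional median under regularity conditions, and has breakdown point $1/3$ [11].
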